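# Spike trains as Poisson or linear Hawkes processes: the largest sub-sample for plug-in goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A goodness-of-fit test designed for a known intensity can be used with an estimated one if it is run on only $m=n^\delta$ of the $n$ trials. Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont justified this for Kolmogorov–Smirnov tests when $\delta<\eta$, where $n^{-\eta}$ is the quadratic risk of the estimator. We determine how far this principle extends when it must preserve the level and the power of arbitrary tests.

We consider one neuron, with a baseline bounded away from zero and infinity and a bounded non-negative interaction function. On a convex class whose minimax risk has exponent $\eta>0$, every $\delta<(1+\eta)/2$ can be used, with a non-explicit estimator that depends on the tests.

Our main result is the matching lower bound. It holds for every closed convex class of Poisson or Hawkes parameters with $\eta>1/2$, and for Hölder classes of any regularity. Beyond $(1+\eta)/2$, there are Hawkes alternatives against which each simple hypothesis can be tested with $m$ trials, although no test of the model based on all $n$ trials has non-trivial worst-case power. For Hölder regularity $s$, the threshold is $n^{(4s+1)/(4s+2)}$, with no logarithmic gap. Without regularity it is $\sqrt n$.

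## 1 Introduction

Spike trains are usually recorded over repeated trials and described by a point process model. When the intensity is fully specified, the fit is easy to check, for instance by time rescaling [2]. In practice the intensity is an unknown function, and replacing it with an estimate changes the distribution of the test statistic.

Reynaud-Bouret, Tuleau-Malot, Rivoirard and Grammont [1] address this by computing the statistic on a sub-sample of $m=n^\delta$ trials. Their Theorems 3 and 4 give the correct asymptotic level under the Poisson hypothesis when the estimator has quadratic risk $O(n^{-\eta})$ and $\delta<\eta$. Their Theorem 6 is an analogue for Hawkes processes. The principle does not depend on the statistic, since so few trials cannot reveal the estimation error. Its drawback is that most trials are left out of the statistic.

We ask how much of this loss is necessary. Suppose that each fully specified member of a model can be tested against some set of alternatives with $m$ trials. For which $m$ does it follow that the whole model can be tested against these alternatives with $n$ trials? For bounded linear models and convex classes with minimax exponent $\eta$, we prove the following.

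- The exponent $\eta$ is the limit for a held-out estimator that must work for all tests at once (Proposition 1).
- If the procedure may depend on the tests, every exponent below $(1+\eta)/2$ is allowed (Theorem 1).
- No procedure, plug-in or otherwise, goes beyond $(1+\eta)/2$. This holds for all closed convex Poisson or Hawkes classes with $\eta>1/2$, and for all Hölder regularities (Theorems 2 and 3).

Later work on point processes has removed the need for sub-sampling for particular statistics and parametric hypotheses, through transformations of the test process [3, 4] or the bootstrap [5]. It does not compare known and unknown intensities for arbitrary alternatives.

The closest results come from other models. The quantity $\sqrt{n/\text{risk}}$ appears in sample amplification [6], where artificial data must deceive a verifier who knows the true law. A quadratic relation between the sample sizes for estimation and for testing a simple hypothesis was observed in [7]. One direction was proved in [8], up to logarithms, for orthosymmetric convex sets of Gaussian means. Particular composite problems are known to be as hard as estimation up to logarithms [9, 10], and advice can bring quadratic savings in distribution testing [11]. To our knowledge, neither a comparison valid for all sets of alternatives nor a matching lower bound for general convex classes was available.

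Several ideas in the proofs are borrowed. The minimax argument that produces a model passing a given test is due to Sandroni [12]. The choice of a time at which the posterior moves little is the pinning argument of [13, 14]. The lower bound uses random coding as in [15], chi-square type tests as in [16], and the dimension-halving scheme of Milman and Pisier [17].

Section 2 describes the models, Section 3 the plug-in procedures and Section 4 the lower bounds. The proofs are in the Additional Files.

**Notations:** A spike train is a finite set $N\subset[0,T]$ with $|N|$ points, and the trials are i.i.d. A test is a measurable function with values in $[0,1]$. We write $P^n\Phi$ for its rejection probability on $n$ trials with law $P$. Total variation is $\mathrm{TV}$, the Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The orthogonal projection on $V$ is $\Pi_V$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the numbers $T,A,B$ below and may change from line to line.

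## 2 Description of the models

### 2.1 Poisson and Hawkes processes

Fix $0<A<T$ and $B\ge2$. For $f=(f_1,f_2)$ in the Hilbert space $\mathbb H=\mathbb L_2[0,T]\times\mathbb L_2[0,A]$, extend $f_2$ by zero and set
$$\psi_t(f)=f_1(t)+\sum_{x\in N,\ x<t}f_2(t-x).$$
Let
$$\mathcal M=\{\theta=(\nu,h)\in\mathbb H:\ 1/B\le\nu\le 2B,\ \ 0\le h\le 2B\}.$$
For $\theta\in\mathcal M$, let $P_\theta$ be the law of the process with conditional intensity $\psi_t(\theta)$ and no spike before time $0$. Its density with respect to the unit Poisson law $P_*$ is
$$\exp\Big(T-\int_0^T\psi_t(\theta)\,dt\Big)\prod_{x\in N}\psi_x(\theta).\tag{1}$$

The letter $\mathcal N$ denotes either of the following two models.

- The inhomogeneous Poisson model: $1/B\le\nu(\cdot)\le B$ and $h=0$.
- The Hawkes model: $\nu$ is a constant in $[1/B,B]$ and $0\le h(\cdot)\le B$.

For $\Theta\subset\mathcal M$, the minimax risk on $n$ trials and its exponent are
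$$R_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2,\qquad \eta(\Theta)=\sup\{\eta\in[0,1]:R_n(\Theta)=O(n^{-\eta})\}.$$

For $s>0$, let $\Theta_s$ be the set of $\theta\in\mathcal N$ whose unknown function ($\nu$ or $h$) lies in a fixed closed Hölder ball of regularity $s$ and positive radius, centred at the constant $1$. We put $\Theta_0=\mathcal N$. These sets are closed and convex.

### 2.2 What is asked of a sub-sample

A *family of level $\alpha$ on $m$ trials* is a collection of tests $(\varphi_\theta)_{\theta\in\Theta}$ with $P_\theta^m\varphi_\theta\le\alpha$ for all $\theta$.

A sequence $(m_n)$ is **admissible** for $\Theta$ if there are $\varepsilon_n\to0$ with the following property. For every $\alpha$ and every family of level $\alpha$ on $m=m_n$ trials, some test $\Phi$ on $n$ trials satisfies $\sup_{\theta\in\Theta}P_\theta^n\Phi\le\alpha+\varepsilon_n$ and
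$$Q^n\Phi\ \ge\ \inf_{\theta\in\Theta}Q^m\varphi_\theta\qquad\text{for every law }Q\ll P_*.\tag{2}$$

A sequence $(m_n)$ is **excessive** for $\Theta\subset\mathcal N$ if, along an infinite set of integers $n$, there are finite non-empty sets $\mathcal A_n\subset\mathcal M\setminus\mathcal N$ with two properties.

1. Each $\theta\in\mathcal N$ can be tested against $\mathcal A_n$ on $m_n$ trials, with both error probabilities tending to $0$ uniformly.
2. For every $\alpha$, any tests $\Phi_n$ with $\limsup P_\theta^n\Phi_n\le\alpha$ for each fixed $\theta\in\Theta$ satisfy
$$\limsup\ \min_{\xi\in\mathcal A_n}P_\xi^n\Phi_n\le\alpha.$$

An excessive sequence is not admissible. Property 2 only assumes a pointwise asymptotic level, which is the notion used in [1].

## 3 Plug-in and sub-sampling

Given a family on $m$ trials, the plug-in test is built as follows.

1. Compute an estimator $\hat\theta\in\Theta$ on the first $n-m$ trials.
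2. Apply $\varphi_{\hat\theta}$ to the last $m$ trials.

Unlike [1], we keep the two groups of trials disjoint. Their independence gives (2), so only the level needs to be studied.

### 3.1 Estimators that ignore the tests

**Proposition 1.** *Let $\Theta\subset\mathcal M$, $\alpha,\delta\in(0,1)$ and $m=\lfloor n^\delta\rfloor$.*

- *If $\delta<\eta(\Theta)$, a single sequence of estimators gives level at most $\alpha+o(1)$, uniformly over $\Theta$ and over all measurable families of level $\alpha$.*
- *If $\delta>\eta(\Theta)$, then for every sequence of estimators and infinitely many $n$, some family of level $\alpha$ and some $\theta\in\Theta$ give a rejection probability of at least $(1-\alpha)/2$.*

In this sense the condition of [1] is the right one for estimators chosen on accuracy alone.

### 3.2 Estimators adapted to the tests

**Theorem 1.** *Let $\Theta\subset\mathcal M$ be convex with more than one point, and let $1\le m\le n/2$. Put $R=R_{\lfloor n/2\rfloor}(\Theta)$ and, for a suitable constant $C$,*
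$$\varepsilon=C\Big(m\sqrt{R/n}+m^{-1/2}\Big).$$
*Consider any family of level $\alpha$ on $m$ trials.*

*(a) If $\Theta$ is totally bounded, then for each $\gamma\in(0,1)$ there is a randomized estimator, with finitely many values in $\Theta$, whose plug-in test $\Phi$ satisfies*
$$\sup_{\theta\in\Theta}P_\theta^n\Phi\le\alpha+\gamma+\varepsilon,\qquad\text{and}\qquad \sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2\le 2R/\gamma.$$

*(b) Without total boundedness, there is still a test on $n$ trials that has level $\alpha+\varepsilon$ on $\Theta$ and satisfies (2).*

Total boundedness is automatic when $\eta(\Theta)>0$, by Lemma 2. If $\gamma$ tends slowly to $0$, the estimator is minimax up to an arbitrarily slowly growing factor.

For $\eta<\delta<(1+\eta)/2$, the estimation error is large enough to be detected with $m$ trials. The theorem says that it can be arranged so that the given tests do not detect it. The proof is in Additional File 2.

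## 4 Lower bounds

### 4.1 Construction of the alternatives

Let $F\subset\mathcal N$ be a finite set contained in a ball of radius $\rho$ centred at some $\theta_0\in\mathcal N$. Let $V_0\subset\mathbb H$ be a subspace of dimension at most $D$, with $D\ge1$. Assume that $\|\Pi_{V_0}(\zeta-\zeta')\|\ge r$ for distinct $\zeta,\zeta'\in F$. We say that $F$ satisfies $(C_L)$ for $(n,m)$ if
$$\log|F|\ge L(1+n\rho^2),\qquad mr^2\ge L\sqrt D,\qquad r\ge L\rho^2,\qquad m\ge L\sqrt n.\tag{$C_L$}$$
The first inequality prevents $n$ trials from identifying an element of $F$. The second allows $m$ trials to check a proposed element.

The alternatives are built as follows.

1. Take $J=[0,A]$ for the Poisson model and $J=[0,T]$ for the Hawkes model. Divide $J$ into $K$ equal bins and put $p=\sqrt L/m$.
2. Independently for each $\zeta\in F$, mark the bins independently with probability $p$, conditionally on the marked proportion lying in $[p/2,3p/2]$. Call the marked set $E_\zeta$.
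3. Set $\xi_\zeta=\zeta+g_\zeta$, where $g_\zeta=(0,\mathbf 1_{E_\zeta})$ for the Poisson model and $g_\zeta=(\mathbf 1_{E_\zeta},0)$ for the Hawkes model.

Thus a Poisson process receives self-excitation at precise delays, and a Hawkes process receives extra input at precise times. Once drawn, the sets $E_\zeta$ are fixed and known to the statistician.

**Theorem 2.** *For each $\tau\in(0,1)$ there is $L=L(\tau)$, depending also on $T,A,B$, with the following property. If $F$ satisfies $(C_L)$ for $(n,m)$, then for some $K$ and some outcome of the construction, the $\xi_\zeta$ belong to $\mathcal M\setminus\mathcal N$ and:*

*(a) for every $\theta\in\mathcal N$, some test $\varphi_\theta$ satisfies $P_\theta^m\varphi_\theta\le\tau$ and $\min_{\zeta\in F}P_{\xi_\zeta}^m\varphi_\theta\ge1-\tau$;*

*(b) we have*
$$\mathrm{TV}\Big(\frac1{|F|}\sum_{\zeta\in F}P_{\xi_\zeta}^n,\ \frac1{|F|}\sum_{\zeta\in F}P_\zeta^n\Big)\le\tau.$$

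The parameter $\zeta$ tells the statistician where the departure from the model lies. A simple hypothesis leaves at most one candidate for $\zeta$, and hence one set to inspect. Under the composite hypothesis too many candidates remain, and their departures average out. The proof is in Additional File 3.

### 4.2 The critical size of the sub-sample

**Theorem 3.** *Let $\mathcal N$ be either model.*

*(a) Let $\Theta\subset\mathcal N$ be closed and convex, with more than one point, and let $\eta=\eta(\Theta)$ and $\delta\in(0,1)$. The sequence $\lfloor n^\delta\rfloor$ is admissible if $\delta<(1+\eta)/2$. It is excessive if $\delta>(1+\eta)/2$ and $\eta>1/2$.*

*(b) Let $s\ge0$ and $m_n\to\infty$. The sequence $(m_n)$ is admissible for $\Theta_s$ if*
$$m_n\,n^{-\frac{4s+1}{4s+2}}\to0,$$
*and it is excessive for $\Theta_s$ if this quantity tends to infinity.*

The proof is in Additional File 4.

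Part (b) locates the two sizes suggested in [1]. The size $\sqrt n$ is admissible for every $s>0$, and it is the threshold when no regularity is assumed. In that case, not knowing the intensity at most squares the order of the number of trials needed, and this loss does occur. The size $n^{2/3}$, used in the data analysis of [1], is covered by the condition $\delta<\eta$ only for $s>1$. It is admissible for $s>1/4$ and excessive for $s<1/4$.

## 5 Conclusion

For the classes covered by both bounds of Theorem 3, $n$ trials with an unknown intensity are worth about $n^{(1+\eta)/2}$ trials with a known one, in the worst case over alternatives. On the scale of exponents, half of the loss in the condition $\delta<\eta$ can be recovered and the other half cannot.

A particular statistic may still tolerate a larger sub-sample, as does the aggregated test of [1] based on the empirical distribution function. The estimator of Theorem 1 comes from an existence argument and depends on $\Theta$, so finding a practical adaptive version remains open. We have not treated inhibition, nor the lower bound for general convex classes with $\eta\le1/2$.

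## 6 Additional Files

### 6.1 Additional file 1 — Preliminary bounds and proof of Proposition 1

Under any $P_\theta$, the count $|N|$ is dominated by a pure birth process with rates $2B(1+j)$, $j\ge0$. Each of its moments is therefore bounded uniformly on $\mathcal M$. On every path,
$$\|\psi(f)\|_{\mathbb L_2[0,T]}\le(1+|N|)\|f\|.\tag{3}$$
If two laws have conditional intensities $\lambda,\lambda'$ between $1/B$ and $2B(1+|N|)$, the likelihood formula [19] gives
$$\mathrm{KL}=\mathbb E\int\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)\le B\,\mathbb E\int(\lambda-\lambda')^2,\tag{4}$$
where the expectation is under the first law.

Define a symmetric operator $G_\xi$ on $\mathbb H$ and a statistic $S_\theta(f)$ by
$$\langle G_\xi f,f'\rangle=\mathbb E_\xi\int_0^T\psi_t(f)\psi_t(f')\,dt,\qquad S_\theta(f)=\int_0^T\psi_t(f)\big(dN_t-\psi_t(\theta)\,dt\big).$$

**Lemma 1.** *For $\theta,\xi\in\mathcal M$ and $f\in\mathbb H$:*

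*(i) $c\|f\|^2\le\langle G_\xi f,f\rangle\le C\|f\|^2$;*

*(ii) $\mathbb E_\xi S_\theta(f)=\langle G_\xi f,\xi-\theta\rangle$ and $\mathbb E_\xi S_\theta(f)^2\le C\|f\|^2$;*

*(iii) $c\|\xi-\theta\|^2\le\mathrm{Hel}^2(P_\xi,P_\theta)\le\mathrm{KL}(P_\xi,P_\theta)\le C\|\xi-\theta\|^2$;*

*(iv) $\|G_\xi-G_\theta\|_{\rm op}\le C\|\xi-\theta\|$.*

*Proof.* (i) The upper bound follows from (3). With probability at least $e^{-2BT}$ there is no spike, and then $\int\psi(f)^2=\|f_1\|^2$. With probability at least $(T-A)B^{-1}e^{-4BT}$ there is exactly one spike and it lies in $[0,T-A]$. In that case $\int\psi(f)^2\ge\|f_2\|^2/2-\|f_1\|^2$. The two bounds together give the lower bound.

(ii) Write $S_\theta(f)=S_\xi(f)+\int\psi(f)\psi(\xi-\theta)$. Under $P_\xi$, the first term is a centred martingale integral with variance $\mathbb E_\xi\int\psi(f)^2\psi(\xi)\le C\|f\|^2$. The second is bounded in absolute value by $C(1+|N|)^2\|f\|$.

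(iii) and (iv) The upper bounds in (iii) follow from (3), (4) and $\mathrm{Hel}^2\le\mathrm{KL}$. For any statistic $Y$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\xi Y-\mathbb E_\theta Y|\le\mathrm{Hel}(P_\xi,P_\theta)\,(2\mathbb E_\xi Y^2+2\mathbb E_\theta Y^2)^{1/2}.$$
Taking $Y=S_\theta(\xi-\theta)$ proves the lower bound in (iii). Taking $Y=\int\psi(f)\psi(f')$ proves (iv). □

By Pinsker's inequality, it follows that
$$\mathrm{TV}(P_\xi^n,P_\theta^n)\le C\sqrt n\,\|\xi-\theta\|.\tag{5}$$

Let $H(\epsilon)$ be the logarithm of the smallest number of balls of radius $\epsilon$ that cover $\Theta$. The next equivalence is classical.

**Lemma 2.** *Let $\Theta\subset\mathcal M$, $0<\eta<1$ and $a=2/\eta-2$. The following are equivalent:*

*(i) $R_n(\Theta)=O(n^{-\eta})$;*

*(ii) for some $C'$ and some estimators, $\sup_{\theta\in\Theta}\mathbb P_\theta(\|\hat\theta_n-\theta\|>C'n^{-\eta/2})\le1/2$ for all large $n$;*

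*(iii) $H(\epsilon)=O(\epsilon^{-a})$ as $\epsilon\to0$.*

*Proof.* Markov's inequality shows that (i) implies (ii).

Assume (ii), and take $\epsilon$ small and $n=\lceil(3C'/\epsilon)^{2/\eta}\rceil$. Each element of an $\epsilon$-separated subset of $\Theta$ can then be identified with probability at least $1/2$. By Fano's inequality and Lemma 1(iii), such a subset has log-cardinality at most $C(1+nd^2)$, where $d$ is its diameter. Hence $H(\epsilon)<\infty$. Applying the same bound within balls of radius $2\epsilon$ gives $H(\epsilon)-H(2\epsilon)=O(\epsilon^{-a})$. Summing over dyadic scales gives (iii).

Finally, we use the Le Cam–Birgé theorem [18]: if a family of laws is covered by $\exp(n\epsilon^2)$ Hellinger balls of radius $\epsilon$, with $n\epsilon^2\ge1$, then some estimator with values in the family has squared Hellinger risk $O(\epsilon^2)$. With Lemma 1(iii), this shows that (iii) implies (i). □

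**Proof of Proposition 1.** By (5), the plug-in test rejects under $P_\theta$ with probability at most $\alpha+C\sqrt m\,\mathbb E_\theta\|\hat\theta-\theta\|$. A nearly minimax estimator with values in $\Theta$ gives the first claim.

Let $\delta>\eta(\Theta)$ and fix $C'$ large. By Lemma 2, for infinitely many $n$ there is $\xi\in\Theta$ with
$$\mathbb P_\xi(\|\hat\theta-\xi\|>C'/\sqrt m)>1/2.$$
If $\|\theta-\xi\|>C'/\sqrt m$, let $\varphi_\theta$ reject when $\xi$ has a larger likelihood than $\theta$. Both errors are at most
$$\big(1-\mathrm{Hel}^2(P_\theta,P_\xi)/2\big)^m\le e^{-cC'^2}\le\alpha.$$
For the other $\theta$, put $\varphi_\theta=0$. Under $P_\xi$, the plug-in test rejects with probability at least $(1-\alpha)/2$. □

### 6.2 Additional file 2 — Proof of Theorem 1

Draw $\theta$ from a finitely supported prior $\pi$ on $\Theta$, then draw the trials from $P_\theta$. Let $\bar\theta_k\in\Theta$ be the posterior mean after $k$ trials. Let $Q_k$ be the conditional law of $m$ further trials given the first $k$.

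**Lemma 3.** *There is a deterministic $k$, with $\lfloor n/2\rfloor\le k\le n-m$, such that*
$$\mathbb E\,\mathrm{KL}(Q_k,P_{\bar\theta_k}^m)\le C\Big(\frac{m^2R}n+\frac1m\Big).$$

*Proof.* The Bayes risks $b_k=\mathbb E\|\theta-\bar\theta_k\|^2$ are non-increasing, and $b_{\lfloor n/2\rfloor}\le R$. At least $n/(4m)$ consecutive blocks of length $m$ fit between $\lfloor n/2\rfloor$ and $n$. By orthogonality of martingale increments, one of these blocks satisfies
$$\mathbb E\|\bar\theta_{k+m}-\bar\theta_k\|^2=b_k-b_{k+m}\le4mR/n.$$

Place trials $k+1,\dots,k+m$ end to end. Let $\bar\theta(u)$ be the posterior mean given the first $k$ trials and this cumulated process up to time $u\in[0,mT]$. By the innovation theorem [19], the intensity of $Q_k$ is the posterior mean of the intensity. Since $\psi$ is linear, at time $u=(i-1)T+t$ it equals $\psi_t(\bar\theta(u-))$, computed on trial $k+i$.

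Define $\Delta\in\mathbb H$, pointwise in each component, by $\Delta=\sup_u|\bar\theta(u)-\bar\theta_k|$. We have $\|\Delta\|\le C$. Doob's inequality at each point, followed by integration, gives
$$\mathbb E\|\Delta\|^2\le16mR/n.$$
Moreover $|\psi_t(\bar\theta(u-)-\bar\theta_k)|\le\psi_t(\Delta)$. Hence (3) and (4) give
$$\mathbb E\,\mathrm{KL}(Q_k,P_{\bar\theta_k}^m)\le B\,\mathbb E\big[W\|\Delta\|^2\big],\qquad W=\sum_{i=1}^m(1+|N^{(k+i)}|)^2,$$
where $N^{(j)}$ is the $j$th trial.

Given $\theta$, the terms of $W$ are i.i.d., with mean at most a constant $\mu$ and with bounded fourth moment. Therefore
$$\mathbb E(W-2\mu m)_+\le\frac{\mathbb E(W-\mathbb E[W\mid\theta])^4}{(\mu m)^3}\le\frac Cm.$$
The inequality $W\|\Delta\|^2\le2\mu m\|\Delta\|^2+C(W-2\mu m)_+$ completes the proof. □

**One prior.** Given the first $k$ trials, the last $m$ trials have law $Q_k$. By Lemma 3 and Pinsker's inequality,
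$$\mathbb E\,\mathrm{TV}(Q_k,P^m_{\bar\theta_k})\le\varepsilon_0:=C\big(m\sqrt{R/n}+m^{-1/2}\big).$$
Round $\bar\theta_k$ to a fine finite net of the convex hull of the support of $\pi$. By (5), we obtain a finitely valued estimator whose plug-in test has $\pi$-average rejection probability at most $\alpha+2\varepsilon_0$. Its $\pi$-average risk can be kept below $4R/3$. Here $R>0$, because $\Theta$ contains two points with equivalent laws.

**Finite sets.** Let $F\subset\Theta$ be finite. To each randomized, finitely valued estimator, associate the vector $(x,y)\in\mathbb R^F\times\mathbb R^F$ of its rejection probabilities and risks. These vectors form a convex set. We claim that it meets the open convex set
$$\{x_\theta<\alpha+\gamma+3\varepsilon_0\ \text{ and }\ y_\theta<3R/(2\gamma)\ \text{ for all }\theta\in F\}.$$

Suppose not. Separation gives probabilities $\pi_1,\pi_2$ on $F$ and numbers $t_1,t_2\ge0$, not both zero, such that every estimator satisfies
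$$t_1\pi_1(x)+t_2\pi_2(y)\ge t_1(\alpha+\gamma+3\varepsilon_0)+t_2\,\frac{3R}{2\gamma}.$$
Use the estimator built for the prior $\pi=(1-\gamma)\pi_1+\gamma\pi_2$. Since $0\le x\le1$ and $y\ge0$, it has $\pi_1(x)\le\alpha+2\varepsilon_0+\gamma$ and $\pi_2(y)\le4R/(3\gamma)$. This is a contradiction.

**All of $\Theta$.** Put $\varepsilon=4\varepsilon_0$. If $\Theta$ is totally bounded, take for $F$ a sufficiently fine net. Inequality (5) and the boundedness of $\mathcal M$ extend the two bounds to $\Theta$, which proves (a).

For (b), the tests satisfying (2) form a weak-* compact subset of $\mathbb L_\infty(P_*^n)$. Each constraint $P_\theta^n\Phi\le\alpha+\varepsilon$ is weak-* closed. The finite case with $\gamma\le\varepsilon_0$ shows that any finitely many of these constraints can be met together. By compactness, all of them can. □

### 6.3 Additional file 3 — Proof of Theorem 2

**Lemma 4.** *For each $\tau\in(0,1)$ there is $C_\tau$ with the following property. Let $\theta\in\mathcal M$, $m\ge2$, and let $V\subset\mathbb H$ have dimension at most $D$, with $D\ge1$. There is a test on $m$ trials with level $\tau/2$ under $P_\theta$ and with power at least $1-\tau$ against every $\xi\in\mathcal M$ such that*
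$$\sup_{f\in V,\ \|f\|\le1}\langle G_\xi f,\xi-\theta\rangle^2\ge C_\tau\sqrt D/m.$$

*Proof.* Let $(f_j)$ be an orthonormal basis of $V$, and let $X_i=(S_\theta(f_j))_j$ be computed on trial $i$. By Lemma 1(ii), the covariance of $X_i$ under $P_\xi$ is at most $CI$. Its mean $\mu$ has squared norm equal to the supremum in the statement.

The statistic
$$U=\frac1{m(m-1)}\sum_{i\ne j}\langle X_i,X_j\rangle$$
has mean $\|\mu\|^2$ and variance at most $C(\|\mu\|^2/m+D/m^2)$. Under $P_\theta$ we have $\mu=0$. Reject when $U>\sqrt{2CD/\tau}/m$. Chebyshev's inequality gives both error bounds when $C_\tau$ is large enough. □

From now on, $L$ is large in terms of $\tau,T,A,B$. Since $|F|\ge2$, we have $r\le2\rho$. Condition $(C_L)$ gives
$$p\le\tfrac12,\qquad np^2\le1/L,\qquad p\le r^2/\sqrt L,\qquad mp=\sqrt L.\tag{6}$$

Let $q\in[p/2,3p/2]$ be the marked proportion for $\zeta$. Then $\|g_\zeta\|^2=q|J|\le Cp$, so $\|\xi_\zeta-\theta_0\|\le2\rho$. The perturbed component is constant for every element of $\mathcal N$. Consequently,
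$$\|\xi_\zeta-\theta\|^2\ge q(1-q)|J|\ge cp\qquad\text{for all }\theta\in\mathcal N.\tag{7}$$
In particular $\xi_\zeta\in\mathcal M\setminus\mathcal N$.

**Part (a) holds for every outcome.** Fix $\theta\in\mathcal N$ and a large constant $C_1$.

Suppose first that $\|\theta-\theta_0\|>C_1\rho$, and let $f$ be the unit vector along $\theta_0-\theta$. By Lemma 1(i), every $\xi=\xi_\zeta$ satisfies
$$\langle G_\xi f,\xi-\theta\rangle\ge c\|\theta_0-\theta\|-C\rho\ge2\rho\ge r.$$
Since $mr^2\ge L$, Lemma 4 with $V=\mathbb Rf$ provides the test.

Suppose now that $\|\theta-\theta_0\|\le C_1\rho$, and take $V=G_{\theta_0}^{-1}V_0$. Consider $\zeta$ with $\|\Pi_{V_0}(\zeta-\theta)\|\ge r/2$. Let $v$ be the unit vector along this projection, and put $f=G_{\theta_0}^{-1}v$. Then $f\in V$ and $\|f\|\le C$. By Lemma 1(iv), with $\xi=\xi_\zeta$,
$$\langle G_\xi f,\xi-\theta\rangle\ge\langle v,\xi-\theta\rangle-C\rho^2\ge r/2-C\sqrt p-C\rho^2\ge r/4.$$
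The last step uses (6) and $r\ge L\rho^2$. Since $mr^2\ge L\sqrt D$, Lemma 4 gives a single test against all these $\xi_\zeta$.

The projections of the elements of $F$ are $r$-separated, so at most one $\zeta$ remains. For that one, apply Lemma 4 with $V=\mathbb R(\xi_\zeta-\theta)$. Its condition holds by Lemma 1(i), (7) and $mp=\sqrt L$. Rejecting when either test rejects proves (a).

**Averaging over the marks.** Let $\bar g$ be the perturbation obtained by replacing $\mathbf 1_{E_\zeta}$ with the constant $p$. Write $\mathbb E_g$ for the expectation over the marks. We claim that, with $n$ and $p$ fixed,
$$\mathrm{TV}\big(\mathbb E_gP_{\xi_\zeta}^n,\ P_{\zeta+\bar g}^n\big)\to0\qquad\text{as }K\to\infty.\tag{8}$$

The conditioning event in step 2 has probability tending to $1$, so we may take the marks independent. For $P_*^n$-almost every sample, all spike times are distinct, and so are all positive within-trial delays. Fix such a sample. For large $K$, the points of $J$ at which $\mathbf 1_{E_\zeta}$ is evaluated in the $n$ products (1) lie in distinct bins.

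The factors $\psi_x(\xi_\zeta)$ are then independent, with means $\psi_x(\zeta+\bar g)$, and their product is bounded uniformly in $K$. Each integral $\int\psi_t(g_\zeta)\,dt$ is a finite sum of integrals of $\mathbf 1_{E_\zeta}$ over fixed intervals. It therefore converges in probability to $\int\psi_t(\bar g)\,dt$. The averaged densities thus converge almost everywhere to the density of $P^n_{\zeta+\bar g}$, and Scheffé's lemma gives (8).

By (5) and (6), we also have
$$\mathrm{TV}(P_{\zeta+\bar g}^n,P_\zeta^n)\le C\sqrt n\,p\le C/\sqrt L.\tag{9}$$

**Part (b) holds for some outcome.** Put $M=|F|$ and $\ell_\zeta=dP_{\xi_\zeta}^n/dP_{\theta_0}^n$. Since $x(\log x)_-\le1$, Lemma 1(iii) gives
$$\int(\log\ell_\zeta)_+\,dP_{\xi_\zeta}^n\le Cn\rho^2+1.$$
By Markov's inequality and $(C_L)$, we get $P_{\xi_\zeta}^n(\ell_\zeta>\sqrt M)\le C/L$. Hence $\tilde\ell_\zeta=\ell_\zeta\mathbf 1_{\{\ell_\zeta\le\sqrt M\}}$ satisfies
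$$\int(\ell_\zeta-\tilde\ell_\zeta)\,dP_{\theta_0}^n\le C/L,\qquad\int\tilde\ell_\zeta^2\,dP_{\theta_0}^n\le\sqrt M.$$

For each fixed sample, the variables $\tilde\ell_\zeta$, $\zeta\in F$, are independent. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E_g\int\Big|\frac1M\sum_\zeta(\ell_\zeta-\mathbb E_g\ell_\zeta)\Big|\,dP_{\theta_0}^n\le\frac{2C}L+\Big(\frac{M\sqrt M}{M^2}\Big)^{1/2}\le\frac{2C}L+e^{-L/4}.$$
Together with (8) and (9), this bounds the expectation of the distance in (b) by $C/\sqrt L+o(1)$ as $K\to\infty$. Choose $L$ and then $K$ so that this is less than $\tau$. Some outcome then satisfies (b). □

### 6.4 Additional file 4 — Proof of Theorem 3

In this file, constants may also depend on the class and on fixed exponents.

Admissibility follows from Theorem 1(b). For $\Theta_s$ with $s>0$, the classical entropy bound $H(\epsilon)=O(\epsilon^{-1/s})$ and Lemma 2 give $R_n=O(n^{-2s/(2s+1)})$. For $s=0$, we use $R_n\le C$.

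For the lower bounds, we first pass from Theorem 2 to tests with pointwise asymptotic level.

**Lemma 5.** *Let $\Theta\subset\mathcal N$ be closed and convex. Suppose that for every $L$ there are arbitrarily large $n$ for which some $F\subset\Theta$, with centre $\theta_0\in\Theta$, satisfies $(C_L)$ for $(n,m_n)$. Then $(m_n)$ is excessive.*

*Proof.* If a set satisfies $(C_L)$, a translated copy in $\mathcal N$ scaled by $w\in(0,1]$ satisfies $(C_{w^2L})$.

Fix $\theta_*\in\Theta$ and $n_0=1$. At stage $k\ge1$, put
$$w_k=2^{-k}/n_{k-1},\qquad J_k=\prod_{j<k}|F_j|,\qquad\tau_k=1/(2kJ_k).$$
Choose $n_k>n_{k-1}$ and $F_k\subset\Theta$ satisfying $(C_L)$ for $(n_k,m_{n_k})$, with $L=L(\tau_k)/w_k^2$.

Draw independent variables $\zeta_k$, uniform on $F_k$, and set
$$\theta^{(k)}=\theta_*+\sum_{j\le k}w_j(\zeta_j-\theta_*),\qquad\theta^{(\infty)}=\lim_k\theta^{(k)}.$$
These points belong to $\Theta$, and $\|\theta^{(\infty)}-\theta^{(k)}\|\le C/n_k$.

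For each of the $J_k$ values of $(\zeta_j)_{j<k}$, the point $\theta^{(k)}$ is uniform on a scaled copy of $F_k$. Apply Theorem 2 with $\tau_k$ to each copy, and let $\mathcal A_{n_k}$ be the union of the resulting alternatives. The maximum of the $J_k$ tests has both errors at most $1/(2k)$. This is Property 1.

By Theorem 2(b) and (5), any test satisfies
$$\min_{\xi\in\mathcal A_{n_k}}P_\xi^{n_k}\Phi_{n_k}\le\mathbb E\big[P_{\theta^{(\infty)}}^{n_k}\Phi_{n_k}\big]+\tau_k+C/\sqrt{n_k}.$$
The reverse Fatou lemma gives Property 2. □

**Hölder classes.** Fix $L$ and put $d=\lceil n^{1/(2s+1)}\rceil$. Start from $\theta_0=(1,0)$ in the Poisson model or $\theta_0=(1,1)$ in the Hawkes model. Add to the unknown function, with arbitrary signs, $d$ disjoint rescaled copies of a smooth bump, of width of order $1/d$ and height $wd^{-s}$. For small $w$, all these parameters lie in $\Theta_s$.

For $d\ge8$, the Varshamov–Gilbert lemma [21] gives $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$. Taking for $V_0$ the span of the bumps, we obtain
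$$\log|F|\ge cd,\qquad D=d,\qquad cwd^{-s}\le r\le2\rho\le Cwd^{-s}.$$
Since $n\rho^2\le Cw^2d$, the first and third inequalities of $(C_L)$ hold when $w$ is small in terms of $L$ and $n$ is large. The other two hold for large $n$ when $m_nn^{-(4s+1)/(4s+2)}\to\infty$. Lemma 5 proves part (b).

**General convex classes.** We must find a large packing that stays separated after projection on a subspace of moderate dimension.

Let $Z$ be a standard Gaussian vector and write $\omega(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle x,Z\rangle$. We use two results from [20].

- Sudakov's inequality: a bounded set $\mathcal K\subset\mathbb R^k$ can be covered by $\exp(C\omega(\mathcal K)^2/r^2)$ balls of radius $r$.
- The estimate of Figiel, Tomczak-Jaegermann and Pisier: for every symmetric convex body $\mathcal K\subset\mathbb R^k$, with associated norm $\|\cdot\|_{\mathcal K}$, there is an invertible matrix $U$ such that
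$$\mathbb E\|UZ\|_{\mathcal K}=1,\qquad\omega(U^{-1}\mathcal K)\le Ck\log(2k).$$

Both constants are absolute. By polar decomposition, $U$ can be taken symmetric and positive.

**Lemma 6.** *Suppose that $\limsup_{\epsilon\to0}\log H(\epsilon)/\log(1/\epsilon)=a\in(0,2)$, and let $\gamma>0$ be small. For arbitrarily small $r$, there are a finite set $F\subset\Theta$ and a subspace $V_0$ such that*
$$\log|F|\ge r^{-a+\gamma},\qquad\operatorname{diam}F\le r^{1-\gamma},\qquad\dim V_0\le r^{-a-\gamma},$$
*and $\|\Pi_{V_0}(\zeta-\zeta')\|\ge r$ for distinct $\zeta,\zeta'\in F$.*

*Proof.* Choose $b\in(a,2)$ close to $a$, and then $a'<a$, so that
$$a'>\max\{a-\gamma,\ (1-\gamma)b,\ 2-(a+\gamma)(2/b-1)\}.\tag{10}$$
This is possible because all three terms are less than $a$ when $b=a$.

For arbitrarily small $r$, there is a finite $3r$-separated set $F_0\subset\Theta$ with $\log|F_0|\ge r^{-a'}$. Let $\mathcal K_0=\operatorname{conv}(F_0-F_0)$, which is a symmetric convex body in its span. Since $\Theta$ is convex, $\mathcal K_0\subset\Theta-\Theta$. Hence $\mathcal K_0$ and all its projections have entropy at most $C\epsilon^{-b}$ at every scale $\epsilon$, with $C$ independent of $r$.

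*Halving the dimension.* Let $\mathcal K$ be such a projection, of dimension $k\ge2$, and take $U$ as above. Let $E_1$ be spanned by eigenvectors for the $\lceil k/2\rceil$ largest eigenvalues of $U$, and let $u$ be the smallest of these eigenvalues. Let $E_2$ be the orthogonal complement of $E_1$ in the span of $\mathcal K$.

The expected norm of a sum $\sum_i t_iZ_ie_i$ is non-decreasing in each $|t_i|$. Therefore
$$\omega(\Pi_{E_2}\mathcal K)\le u\,\omega(U^{-1}\mathcal K)\le Cuk\log(2k),\qquad\mathbb E\|u\Pi_{E_1}Z\|_{\mathcal K}\le1.$$
By the second inequality, $u\Pi_{E_1}Z$ lies in $2\mathcal K$ with probability at least $1/2$. By a volume bound, it lies in any given ball of radius $cu\sqrt k$ with probability at most $e^{-k}$, if $c$ is a small absolute constant.

Covering $2\mathcal K$ thus requires at least $e^k/2$ such balls. The entropy bound then gives $u\sqrt k\le Ck^{-1/b}$, and so
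$$\omega(\Pi_{E_2}\mathcal K)\le Ck^{1/2-1/b}\log(2k).$$

*Iteration.* Starting from $\mathcal K_0$, replace $\mathcal K$ with $\Pi_{E_1}\mathcal K$ until the dimension is at most $D=r^{-a-\gamma}$. Call the last subspace $V_0$. The width is subadditive over the discarded orthogonal subspaces. The dimensions decrease geometrically and $b<2$, so
$$\omega(\Pi_{V_0^\perp}\mathcal K_0)\le CD^{1/2-1/b}\log(2D).$$

*Selection of $F$.* By Sudakov's inequality and (10), the set $\Pi_{V_0^\perp}F_0$ can be covered by $\exp(o(r^{-a'}))$ balls of radius $r$. Again by (10), $\Theta$ can be partitioned into $\exp(o(r^{-a'}))$ sets of diameter at most $r^{1-\gamma}$.

By the pigeonhole principle, some $F\subset F_0$ with $\log|F|\ge r^{-a'}/2$ lies in one cell of the partition and projects into one of the balls. Distinct points of $F$ are at distance at least $3r$, while their projections on $V_0^\perp$ are within $2r$. Their projections on $V_0$ are therefore at distance at least $r$. Finally, $r^{-a'}/2\ge r^{-a+\gamma}$ for small $r$. □

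We can now finish part (a). Let $\eta>1/2$ and $(1+\eta)/2<\delta<1$. Then $\eta<1$, and Lemma 2 shows that the assumption of Lemma 6 holds with $a=2/\eta-2\in(0,2)$.

Apply Lemma 6, pick $\theta_0\in F$, and set
$$\rho=r^{1-\gamma},\qquad D=r^{-a-\gamma},\qquad n=\lfloor r^{-2-a+4\gamma}\rfloor,\qquad m=\lfloor n^\delta\rfloor.$$
For small $\gamma$, as $r\to0$, we have $1+n\rho^2=o(\log|F|)$, $\rho^2=o(r)$ and $\sqrt n=o(m)$. Moreover $mr^2/\sqrt D\to\infty$ as soon as
$$\delta>\frac{2+(a+\gamma)/2}{2+a-4\gamma}.$$
As $\gamma\to0$, the right-hand side tends to $(4+a)/(4+2a)=(1+\eta)/2$, so this inequality holds for small $\gamma$. Every condition $(C_L)$ is thus met for arbitrarily large $n$, and Lemma 5 shows that $\lfloor n^\delta\rfloor$ is excessive. □
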